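# Multi-Agent Adversarial Bandits with Polylogarithmic Communication, Robust to Adaptive Environments and Dishonest Majorities

Claude

*Autonomous unpublished manuscript*

## Abstract

We study adversarial bandits with $K$ arms and $n$ agents who communicate through a public board. An adversary reads the board and adaptively decides which agents are active, what each arm costs each agent, and what any number of dishonest agents post. We give an algorithm in which each honest agent posts only polylogarithmically many arm indices during the whole game. Over $N$ honest pulls, every coalition of honest agents has total regret $\tilde O(\sqrt{N(K+n)})$ against its best arm. This is optimal up to logarithmic factors, even among algorithms with unlimited communication. The guarantee needs the pulls to be private, and we show that this is necessary: an adversary who can watch a single arm forces regret $\Omega(\sqrt{nKN})$, the rate of agents who learn alone. As a special case, cooperative adversarial bandits attain per-agent regret $\tilde O(\sqrt{T(1+K/n)})$ in $T$ rounds with polylogarithmically many broadcasts per agent, where earlier algorithms communicate in every round.

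## 1 Introduction

Agents who face the same bandit problem can divide the work of exploring it. With stochastic losses this takes very little communication [20], and logarithmic communication is still possible when the losses are partly corrupted [10, 14]. With adversarial losses, the known cooperative algorithms exchange messages in every round [4, 6]. The same holds for the algorithm of Awerbuch and Kleinberg [2], which also tolerates dishonest agents. Frequent messages appear unavoidable, since the leading arm can change many times.

Reputation systems raise further difficulties. Buyers (agents) choose among sellers (arms), shop at different times, disagree with one another, and seldom write reviews. Many reviews are fake. The market also reacts to the reviews: a seller may change its quality after being praised, and a platform may steer traffic according to what has been posted. Neither the losses nor the order of arrivals is fixed in advance.

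We model this as a game in which one adversary controls the schedule, the losses and all dishonest messages, and adapts them to everything on the board. Awerbuch and Kleinberg [2] left open how to collaborate when agents act asynchronously or have inconsistent losses. Christiano [7] solved a full-information version and left bandit feedback open. We determine the minimax regret of the adaptive game up to logarithmic factors, and attain it with polylogarithmic communication per agent.

**Technique challenge overview.** An agent who reports every promising arm soon runs out of messages, because the adversary can make one arm after another look good for a short time. An agent who stops reporting may miss the arm that matters. Each report also tells the adversary something about her private state.

Our algorithm makes false alarms profitable. Each agent tests a small secret sample of arms, on which she reports. She also exploits a larger secret sample, on which she never reports. An adversary who triggers many reports from the first sample must give her a gain on the second. Once a message quota is used up, this gain pays for the regret that she can no longer detect.

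### 1.1 Contributions

**Algorithm design (Section 3).** We introduce TIPS (Track In Private, post Sparingly). It is fully distributed and uses no common clock or shared randomness. Agents post only while active, and each post is one arm index.

**Theoretical analyses (Section 4).** Theorem 1 bounds the regret of all honest coalitions at once, with high probability, using $O(\log^4(nKT/\delta))$ posts per agent. Theorem 2 gives a matching regret lower bound and shows that the pulls must be private. To our knowledge, polylogarithmic communication at this regret rate was not known even for synchronous honest agents with a common oblivious loss sequence.

### 1.2 Related Work

**Cooperative bandits.** For adversarial losses, Cesa-Bianchi et al. [6] bound the average regret and Bar-On and Mansour [4] bound the individual regret. On a complete network both obtain $\tilde O(\sqrt{T(1+K/n)})$, with messages in every round. Kanade et al. [13] trade regret against communication under full information, with communication that is still linear in the horizon. The low-communication results [10, 14, 20] rely on an underlying stochastic model.

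**Bandits with dishonest agents.** Awerbuch and Kleinberg [2] assume synchronous rounds and equal expected losses within a coalition, and their regret bound grows like $T^{3/4}$. Awerbuch et al. [3] allow asynchrony when one probe reveals whether an object is good. Vial et al. [19] and Mitra et al. [15] treat stochastic losses. Christiano [7] obtains $O(\sqrt{N(\log K+n)})$ for every coalition under full information, with $N$ counting all rounds. For contextual bandit feedback he expects a rate of the form $\sqrt{nKN}$ to be necessary. Without contexts, we show that the answer depends on whether the adversary sees the pulls or only the board.

**Techniques.** Spreading a good arm by sampling from posted recommendations goes back to [3]. Improving a baseline through a chain of increasingly accurate learners appears in memory-bounded online learning [17, 18]. Controlling adaptivity by a union bound over short transcripts is from [5, 8]. Our tracking routine is a variant of implicit exploration [16] with weight sharing [1, 12].

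## 2 Problem Setting

**Multi-agent bandit model.** There are $K\ge2$ arms, $n$ agents and $T$ rounds. Before the game, the adversary chooses a set $\mathcal H\subseteq[n]$ of honest agents, of any size. Honest agents follow the algorithm and know $n$, $K$ and $T$, but not $\mathcal H$.

**Adversary mechanism.** The adversary may randomize, knows the algorithm, and sees the whole board. It does not see honest agents' coins, pulls or observations.

> **Procedure 1: round $t$**
> 1. The adversary chooses the active agents and a loss vector $\ell_{t,i}\in[0,1]^K$ for each active agent $i$.
> 2. Each active honest agent $i$ reads the board, pulls an arm $a_{t,i}$, and privately observes $\ell_{t,i}(a_{t,i})$.
> 3. Active honest agents may post. The adversary sees these posts and then posts anything it likes for the dishonest agents.

The losses of different agents need not be related.

**Multi-agent communication.** The board is append-only and shows the author of each post. A post is thus an authenticated broadcast. An agent's communication cost is her number of posts.

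**Regret objective.** Let $T_i$ be the number of activations of agent $i$, and define
$$R_i(a)=\sum_{t:\ i\text{ active}}\big(\ell_{t,i}(a_{t,i})-\ell_{t,i}(a)\big).$$
The regret of a coalition $S\subseteq\mathcal H$ against arm $a$ is $\sum_{i\in S}R_i(a)$. We also compare with the best division of the honest agents into $g$ groups, each using one arm:
$$\mathrm{Reg}_g=\max_{\sigma:\mathcal H\to[K],\ |\sigma(\mathcal H)|\le g}\ \sum_{i\in\mathcal H}R_i(\sigma(i)).$$
We write $N$ for an upper bound on $\sum_{i\in\mathcal H}T_i$.

## 3 Algorithms

**Main algorithmic idea.** Each agent runs a chain of *stages* with decreasing precision parameters $h$. Each stage takes the policy of the previous stage as its baseline and has two parts.

- The *tracker* holds many arms sampled from the board. It competes with them and with the baseline on every interval, and its distribution is the policy of the stage.
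- The *scouts* hold fewer, independently sampled arms. When a scout's arm gains several multiples of $h$ on the baseline, the agent posts it.

A stage stops posting after a logarithmic quota. Its tracker keeps running.

### 3.1 Algorithmic detail

The inputs are $\delta\in(0,1)$ and a power of two $\eta\in(0,1]$. Set
$$\lambda=\lceil24\ln(4nKT/\delta)\rceil,\qquad J=200\lambda,\qquad P=400\lambda^4,\qquad G=32\lambda P.$$

**Public distribution.** Let $c_t(a)$ count the posts of arm $a$ before round $t$, using only the first $P$ posts of each agent. Define
$$v_t(a)=\frac1K+\frac{c_t(a)}{nP},\qquad q_t(a)=\frac{v_t(a)}{\sum_bv_t(b)}\ge\frac{v_t(a)}2.\tag{1}$$

**Epochs and stages.** An agent divides her own activations, called *steps*, into epochs of nominal lengths $1,2,4,\dots$. The last epoch may be cut short. She begins at most $\lambda$ epochs. Their nominal lengths are each at most $T_i$ and sum to at most $2T_i$.

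Consider an epoch of nominal length $B$, and write $\ell_s$ for the loss vector at its step $s$. Let $h_{\min}$ be the least power of two that is at least
$$\max\{1/\eta,\ 34J\lambda^2G\eta B\}.$$
If $h_{\min}>B$, the agent pulls arm 1 throughout the epoch. Otherwise she creates $J$ stages at each *scale* $B,B/2,\dots,h_{\min}$. Number the stages $1,\dots,\kappa$ in this order, with scales $h_1\ge\dots\ge h_\kappa$. Note that $\kappa\le J\lambda$.

At step $s$, stage $k$ has a policy $\pi^k_s$, which is a distribution on arms. Its baseline is $\pi^{k-1}_s$, and $\pi^0_s$ always plays arm 1.

Fix a stage of scale $h$, and let $m=\eta h$, a positive integer. Its *blocks* are the dyadic subintervals of $\{1,\dots,B\}$ of length $\tau\ge h$. There are at most $\lambda$ such lengths, and one block of each length is current at any step.

**Tracker.** The tracker has one slot that follows the baseline, and $Gm$ slots for each block length. The latter are refilled with independent draws from $q_t$ whenever a block of that length begins. Let $d\le2\lambda Gm$ be the number of slots, and set
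$$\theta=\frac h{2dB},\qquad \rho=\frac{8\lambda dB}{h^2}.$$
Slot $j$ has a weight $w_j$, initially 1 and unchanged by refills. The policy $\pi^k_s$ follows slot $j$ with probability $\alpha_j=w_j/\sum_{j'}w_{j'}$.

In a *training task*, the agent draws a slot $U\sim\alpha$, follows it, and observes a loss $y$. She divides $w_U$ by $1+\theta y/\alpha_U$, rescales all weights to restore their sum, and then adds 1 to every weight.

**Scouts.** Each block has $m$ scouts. A *launched* scout receives an independent arm from $q_t$ and the score 0. It then *runs* until it is cancelled, it retires, or its block ends. Let $p_\tau=6\lambda\tau/h^2$. A scout in a block of length $\tau$ has two tasks.

- Its *reference task* pulls from the baseline and adds $\text{loss}/p_\tau$ to the score.
- Its *probe task* pulls the scout's arm and subtracts $\text{loss}/p_\tau$ from the score.

If the scout is not running, both tasks simply pull from the baseline. A stage is *exhausted* once it has posted $2\lambda$ times.

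> **Algorithm 1: TIPS, one step of an epoch**
>
> *Sampling*
> 1. Compute $q_t$. For every stage and each of its blocks that begins now, refill the tracker slots of that length. Launch the block's scouts unless the stage is exhausted.
>
> *Arm pulling*
>
> 2. Draw and perform one task. Each stage's training task has probability $\rho$. Each of the two tasks of each current scout has probability $p_\tau$. With the remaining probability, pull from $\pi_s^\kappa$ and update nothing.
>
> *Communication*
>
> 3. In each stage, if a running scout has score at least $4h$, post the arm of the first such scout in a fixed order, and cancel all current scouts of that stage.
> 4. Retire every running scout whose score is at most $-11\lambda h$.

The total probability $r_k$ of the tasks of stage $k$ is constant during the epoch and satisfies
$$r_k=\rho+\sum_\tau2mp_\tau\le\frac{17\lambda^2G\eta B}{h_k}.\tag{2}$$
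Since $\sum_k1/h_k\le2J/h_{\min}$, we have $\sum_kr_k\le1$, so line 2 is well defined.

**Comparison to earlier algorithms.** Sampling at a rate inversely proportional to a squared gap is the principle of BARBAR [11]. Ghaffari et al. [10] use it with predetermined epoch lengths and give the unused probability to the preferred arms. Line 2 applies this allocation to policies, with precision in place of gap. Unlike the agents of [2], ours never delegate to one another's current policies, so they need not publish them.

## 4 Theoretical Results

**Theorem 1 (TIPS regret upper bound).** *Each honest agent posts at most $400\lambda^4$ arm indices. Against any adversary in Procedure 1, with probability at least $1-\delta$, simultaneously for all $S\subseteq\mathcal H$ and all arms $a$,*
$$\sum_{i\in S}R_i(a)\le O\Big(\lambda^{11}\eta\sum_{i\in S}T_i+\frac{\lambda^7(K+n)}{\eta}\Big).$$
*In particular, if $N\ge g(K+n)$ and $\eta$ is within a factor of two of $\lambda^{-2}\sqrt{g(K+n)/N}$, then*
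$$\mathrm{Reg}_g\le O\big(\lambda^9\sqrt{gN(K+n)}\big).$$

The coalition may be chosen after the game, and activations of dishonest agents do not enter the bound. The proof is in Appendix A.

**Remark 1.** Agents may also be restricted to subsets of the arms. When TIPS requests an unavailable arm, the agent pulls any available one and records loss 1. The first bound then holds for every arm that is available to the members of $S$ whenever they are active.

**Technical challenges.** The two samples need different protection from the adversary.

- **Scouts.** Even silence reveals information about their arms. However, silence only rules out arms that would already have caused a post, so every other arm becomes at least as likely.
- **Trackers.** Their arms affect the baselines of later stages, and hence those stages' posts. An agent has few possible transcripts, so oversampling by the factor $G$ lets us handle all of them at once.

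**Proof sketch.** Fix an arm $a$ and a stage of scale $h$.

**Case 1:** The baseline has regret $O(\lambda^2h)$ against $a$. The tracker adds at most $h$.

**Case 2:** The stage is exhausted. Its scouts found many profitable intervals, so its tracker found many as well and gained $\Omega(\lambda h)$ on the baseline. If all $J$ stages at this scale are exhausted, their gains cancel the regret allowed by Case 1 at scale $2h$.

**Case 3:** The baseline has large regret and the stage is not exhausted. Then there were $\eta h$ scouts that would have posted $a$ had they held it. Each post of $a$ raises its weight on the board, so there are only $\tilde O(K+n)$ such scouts among all honest agents. The scales of these stages therefore sum to $\tilde O((K+n)/\eta)$.

### 4.1 Special cases for cooperative and competitive collaborative bandits

**Corollary 1.** *Suppose all agents are honest and always active, and face one loss sequence fixed in advance. With polylogarithmically many posts per agent, each agent has expected regret $\tilde O(\sqrt{T(1+K/n)})$.*

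This follows by taking $g=1$, $N=nT$ and $\delta=1/(2T)$, and using the symmetry between agents. If $nT<K+n$ the bound is trivial.

**Corollary 2.** *Suppose $K=O(n)$, $|\mathcal H|=\Omega(n)$, and all agents are always active, as in [2]. With $\eta\approx T^{-1/2}$, we have $\mathrm{Reg}_g/|\mathcal H|=\tilde O(g\sqrt T)$ with high probability for all $g$ at once. If $g$ is known, tuning $\eta$ gives $\tilde O(\sqrt{gT})$.*

**Regret tightness.** The following bounds are proved in Appendix B.

**Theorem 2.** *Let $N\le T$. The following hold for every algorithm, even with unlimited communication.*

*(a) If $g\le\min\{n,K\}$ and $N\ge g(K+n)$, an adversary that fixes the schedule and losses in advance can force $\mathbb E\,\mathrm{Reg}_g\ge\sqrt{gN(K+n)}/80$.*

*(b) If $N=nB$ for an integer $B\ge K$, there is an arm $a$ such that an adversary who also learns, after each round, who pulled $a$ can force $\mathbb E\,\mathrm{Reg}_1\ge\sqrt{nKN}/48$.*

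Agents who run separate bandit algorithms already achieve $\tilde O(\sqrt{nKN})$. In the worst case, reading the board therefore gains the adversary only logarithmic factors, while watching one arm removes the benefit of collaboration up to logarithmic factors.

## 5 Conclusion

Polylogarithmically many posts per agent suffice for near-optimal collaborative learning in adversarial bandits. This holds with any number of dishonest agents, and with schedules and losses that adapt to the board.

Our logarithmic factors are large, and we have not optimized them. It remains open whether the total number of honest posts can be much smaller than $n$, and what is possible when dishonest agents can send different messages to different recipients.

## Appendix A: Proof for Theorem 1

### A.1 Key Lemmas

We realize every random draw by inverse transform from its own independent uniform *seed*. Within an epoch, let $x^k_s=\langle\pi^k_s,\ell_s\rangle$. The *advantage* of arm $a$ over the baseline of stage $k$ on an interval $I$ of executed steps is
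$$A^k(a;I)=\sum_{s\in I}\big(x^{k-1}_s-\ell_s(a)\big).$$
For a block $\beta$, let $q_\beta$ be the public distribution at its first step. Steps that never occur contribute zero increments to the martingales below.

Since $p_\tau\ge1/T$, $\rho\ge d/T$ and $\sum_kr_k\le1$, an agent has at most $T$ slots and current scouts at any step. Hence she has at most $T$ stages and $T^2$ scouts per epoch. We say that a statement holds *with high probability* if its failure is covered by at most $2(nKT)^4$ events of probability at most $e^{-\lambda}$ each. We use six such statements, and $12(nKT)^4e^{-\lambda}\le\delta$.

**Lemma 1 (tracking).** *Let $y_s(j)$ be the expected loss of following slot $j$ at step $s$. With high probability, for every stage $k$, slot $j$ and interval $I$,*
$$\sum_{s\in I}\big(x^k_s-y_s(j)\big)\le h_k.$$

*Proof.* Let $\mu_s$ be the factor that multiplies $w_j$ at step $s$, before 1 is added. Set $\mu_s=1$ if the tracker is not trained. In a training task, rescaling divides all weights by $1-z$, where
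$$z=\frac{\alpha_U\theta y}{\alpha_U+\theta y}\ge\theta y-\frac{\theta^2}{\alpha_U}.$$
Therefore
$$\frac1{\mu_s}=(1-z)\Big(1+\mathbf 1\{U=j\}\frac{\theta y}{\alpha_j}\Big)\le1-\theta y+\frac{\theta^2}{\alpha_U}+\mathbf 1\{U=j\}\frac{\theta y}{\alpha_j}.$$
The losses and slot contents are fixed before the task is drawn. Conditioning on everything up to that draw gives
$$\mathbb E_s[1/\mu_s]\le1-\rho\theta\big(x_s^k-y_s(j)-\theta d\big)\le\exp\big(-\rho\theta(x_s^k-y_s(j)-\theta d)\big).$$
So $\prod_{s\in I}\mu_s^{-1}\exp\big(\rho\theta(x_s^k-y_s(j)-\theta d)\big)$ has expectation at most 1.

All weights lie in $[1,d(B+1)]$, so $\prod_{s\in I}\mu_s\le d(B+1)\le e^\lambda$. By Markov's inequality, except with probability $e^{-\lambda}$,
$$\sum_{s\in I}\big(x_s^k-y_s(j)\big)\le\theta dB+\frac{2\lambda}{\rho\theta}=h_k.\qquad\square$$

For a scout and an arm $a$, the *virtual score of $a$* is the score the scout would have if it held $a$ and ran throughout its block. It is computed from the realized loss vectors, task draws and reference pulls.

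**Lemma 2 (accuracy).** *With high probability, for every scout of every stage $k$, every arm $a$ and every prefix $I$ of the scout's block, the virtual score of $a$ after $I$ differs from $A^k(a;I)$ by less than $h_k$.*

*Proof.* The difference is a martingale with increments at most $b=2/p_\tau$ in absolute value and total conditional variance at most $V=2\tau/p_\tau$. By Freedman's inequality [9], its absolute value reaches $h$ with probability at most $2\exp(-h^2/(2V+2bh/3))$. Since $\tau\ge h$, this is at most $2\exp(-p_\tau h^2/(6\tau))=2e^{-\lambda}$. $\square$

Fix a stage $k$ and an interval $W$ of executed steps. For a block $\beta$ that begins in $W$, let $\mathcal A_\beta(W)$ be the set of arms $a$ with $A^k(a;I)\ge3h_k$ for some prefix $I\subseteq W$ of $\beta$. The *intensity* of $W$ is
$$m\sum_{\beta\text{ begins in }W}q_\beta\big(\mathcal A_\beta(W)\big).$$

**Lemma 3 (the tracker finds frequent gains).** *With high probability, the following holds for every stage $k$ and every $W$ of intensity greater than $1/16$. There is an interval $I\subseteq W$ throughout which some slot of the tracker holds one arm $b$, with $A^k(b;I)\ge3h_k$.*

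*Proof.* Fix an agent $i$, and fix the coins of the adversary and of all other agents. A *transcript* is a list of at most $P$ pairs, each consisting of an activation number and an arm. There are at most $(TK+1)^P\le e^{\lambda P}$ transcripts.

For a transcript $\zeta$, define the *$\zeta$-run* by letting the board receive the posts in $\zeta$ in place of those of agent $i$. She still executes her algorithm privately. In this run, the board, schedule and losses do not depend on her coins.

Fix an epoch, a stage $k$ and an interval $W$. Each tracker is updated only by its own training tasks. Hence, in the $\zeta$-run, $\pi^{k-1}$ does not depend on the seeds that fill the slots of stage $k$. Condition on all other seeds. Every $q_\beta$ and $\mathcal A_\beta(W)$ is now fixed. If the intensity exceeds $1/16$, the probability that no slot of any block $\beta$ receives an arm of $\mathcal A_\beta(W)$ is
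$$\prod_\beta\big(1-q_\beta(\mathcal A_\beta(W))\big)^{Gm}\le e^{-G/16}=e^{-2\lambda P}.$$
A union bound over transcripts leaves probability at most $e^{-\lambda}$.

Agent $i$ posts at most $\lambda\cdot J\lambda\cdot2\lambda=P$ times. By induction on rounds, the real run equals the $\zeta$-run when $\zeta$ is her real transcript. A union bound over agents, epochs, stages and intervals completes the proof. $\square$

**Revealing the scouts gradually.** For the next two lemmas, condition on all randomness except the seeds of the honest scouts' arms. A scout's arm affects only its own probes, score and retirement, unless it causes a post. In particular, the trackers and all virtual scores are determined by the conditioned randomness and the posts of each stage.

For a scout and a step $s$ of its block, let $Z_s$ be the set of arms whose virtual score first reaches $4h$ at step $s$, without having fallen to $-11\lambda h$ or below earlier. For one scout, these sets are disjoint.

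We can therefore generate the board by asking questions in order of round, agent, stage and scout. Each launched, uncancelled, current scout of an active honest agent is asked: *is your arm in $Z_s$, and if so, which arm is it?* Retired scouts are asked too, and answer no. A yes produces a post and cancels the current scouts of that stage.

Earlier answers determine each question and the scout's distribution $q_\beta$. A given sequence of answers thus constrains each seed separately, and the seeds stay independent when we condition on it. Consequently:

> $(\ast)$ Given all earlier answers, the arm of the scout being asked has law $q_\beta$, conditioned on avoiding the sets that this scout was asked about before.

The posts of a stage divide its epoch into *phases*. Each phase ends with a step at which the stage posts, except possibly the last.

**Lemma 4 (exhaustion yields a gain).** *With high probability, whenever the events of Lemmas 1–3 hold, every exhausted stage $k$ satisfies*
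$$\sum_s\big(x_s^k-x_s^{k-1}\big)\le-\lambda h_k/2,$$
*where the sum is over the executed steps of the epoch.*

*Proof.* Give each question the *mass* $q_\beta(Z_s)$. Call a phase *light* if it ends with a post and the stage's questions in that phase have total mass at most $1/16$.

Suppose the mass asked so far in a phase, including the current question, is at most $1/16$. By $(\ast)$, the answer is yes with probability at most $16/15$ times the question's mass. Summing over questions, a phase is light with conditional probability at most $1/15$ given the past. So the probability that at least $\lambda$ of the first $2\lambda$ phases are light is at most
$$\binom{2\lambda}{\lambda}15^{-\lambda}\le(4/15)^\lambda\le e^{-\lambda}.$$

Outside this event, an exhausted stage has $\lambda$ phases of total mass greater than $1/16$. Let $W$ be one of them. Every scout of the stage that is asked in $W$ was launched in $W$. Its question sets are disjoint, and by Lemma 2 they lie in $\mathcal A_\beta(W)$. Hence $W$ has intensity greater than $1/16$.

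Lemma 3 now gives $\lambda$ disjoint intervals, on each of which some slot has advantage at least $3h_k$. By Lemma 1, each contributes at most $-2h_k$ to the sum. Each of the at most $\lambda+1$ remaining intervals contributes at most $h_k$, by Lemma 1 for the baseline slot. The total is at most $-(\lambda-1)h_k\le-\lambda h_k/2$. $\square$

For an arm $a$, let $D^k(a)=\sum_s(x^k_s-\ell_s(a))$, summed over the executed steps of the epoch. We say that stage $k$ *misses $a$* if it is never exhausted and $D^{k-1}(a)>33\lambda^2h_k$.

**Lemma 5 (misses are rare).** *With high probability, whenever the event of Lemma 2 holds, every arm $a$ satisfies*
$$\sum_{\text{stages that miss }a}h_k\le\frac{4\lambda(nP+K\lambda)}{\eta},$$
*where the sum ranges over all honest agents and all their epochs.*

*Proof.* Let *era $e$* consist of the rounds with $2^e/K\le v_t(a)<2^{e+1}/K$. Since $v_t(a)$ is nondecreasing and lies in $[1/K,1+1/K]$, eras are intervals and there are at most $\lambda$ of them.

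Call a question a *trial of era $e$* if its set contains $a$, and both the question and the scout's launch occur in era $e$. A trial *succeeds* if the answer is $a$. By $(\ast)$ and (1), its conditional success probability is at least $\gamma=2^{e-1}/K$.

*There are few trials.* The process $\exp(\gamma\cdot\#\text{trials}/2-\#\text{successes})$ is a supermartingale. By the maximal inequality, except with probability $e^{-\lambda}$, at all times
$$\#\text{trials}\le\frac{4K}{2^e}\big(\#\text{successes}+\lambda\big).$$
Each success is a counted post of $a$. In the rounds of era $e$ other than its last, fewer than $nP2^e/K$ such posts are made. These rounds therefore contain at most $4(nP+K\lambda)$ trials. Over all eras, there are at most $4\lambda(nP+K\lambda)$ trials outside last rounds.

*Each miss produces $\eta h$ of these trials.* Suppose stage $k$, of scale $h$, misses $a$. It has at most $2\lambda$ phases. So its epoch splits into at most $3\lambda$ segments, each within one phase and one era. On some segment, $a$ has advantage greater than $11\lambda h$. Delete the last step of that segment. The advantage is still at least $Y=10\lambda h$. At the remaining steps the stage does not post, and none of them lies in the last round of the era.

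Among these steps, choose a shortest interval $(s_0,s_1]$ with advantage at least $Y$. Put $f(s)=A^k(a;(s_0,s])$. Minimality gives $f(s)<Y$ for $s_0\le s<s_1$, and $f(s)\ge0$ for $s_0\le s\le s_1$.

This interval is a disjoint union of at most $2\lambda$ dyadic intervals. One of them, $\beta$, has advantage at least $Y/(2\lambda)=5h$. Its length is at least $5h$, so it is a block of the stage. By the bounds on $f$, every prefix of $\beta$ has advantage greater than $-Y$.

All $m=\eta h$ scouts of $\beta$ are launched, and none is cancelled during $\beta$. By Lemma 2, for each of them the virtual score of $a$ stays above $-11\lambda h$ and reaches $4h$. Each is therefore asked a trial outside the last round of the era. Different stages have different scouts, and comparing the two counts proves the lemma. $\square$

### A.2 Main Proof for Theorem 1

An agent has at most $\lambda$ epochs, $J\lambda$ stages per epoch and $2\lambda$ posts per stage. This gives the bound of $P=400\lambda^4$ posts.

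Assume the events of Lemmas 1–5. By Azuma's inequality, with high probability the realized loss in every epoch exceeds the sum of its conditional expectations by at most $\sqrt{2\lambda B}\le\lambda\eta B+1/\eta$. Assume this event too. All six hold together with probability at least $1-\delta$.

Fix an arm $a$, an honest agent, and an epoch with at least one stage. Write $D^k=D^k(a)$. Let $\bar h$ be the largest scale of a stage in this epoch that misses $a$, or 0 if there is none.

**Regret of the policies.** We claim that for every $k\ge1$,
$$\max\{D^{k-1},D^k\}\le100\lambda^2\max\{h_k,\bar h\}.\tag{3}$$
Let $j\le k$ be the last stage with $D^{j-1}\le33\lambda^2h_j$. It exists because $D^0\le B=h_1$. Every stage in $(j,k]$ is exhausted or misses $a$.

Lemma 1 for the baseline slot gives $D^u\le D^{u-1}+h_u$ for every stage $u$. Also $\sum_{u\ge j}h_u\le2Jh_j=400\lambda h_j$. Since $\lambda\ge24$,
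$$\max\{D^{k-1},D^k\}\le(33\lambda^2+400\lambda)h_j\le50\lambda^2h_j.\tag{4}$$
If $h_j\le2\max\{h_k,\bar h\}$, this proves (3).

Otherwise $h_j/2>\max\{h_k,\bar h\}$. All $J$ stages of scale $h_j/2$ then lie strictly between $j$ and $k$, and none of them misses $a$. So they are all exhausted. Using Lemma 4 for these stages lowers the right side of (4) by at least $J\lambda h_j/4=50\lambda^2h_j$. Both regrets are then nonpositive, and (3) holds again.

**Cost of the probes.** Suppose a scout of stage $k$ holds arm $b$ and runs on the prefix $I$ of its block. Before the last step of $I$, its score exceeds $-11\lambda h_k$. By Lemma 2,
$$A^k(b;I)\ge-11\lambda h_k-h_k-1\ge-13\lambda h_k.$$
Compared with pulling from the baseline, its probes add at most $13\lambda h_kp_\tau=78\lambda^2\tau/h_k$ to the sum of conditional expected losses. For each of at most $\lambda$ lengths $\tau$, a stage has $B/\tau$ blocks with $\eta h_k$ scouts each. The added loss of all stages is therefore at most $78\lambda^3\kappa\eta B$.

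**Regret of an epoch.** Apart from this added loss, the agent plays a fixed mixture of her policies. The tasks of stage $k$ put total weight $r_k$ on $\pi^{k-1}$ and $\pi^k$. The remaining weight is on $\pi^\kappa$, whose scale is $h_{\min}$. By (3), her regret in the epoch is at most
$$100\lambda^2\Big(\sum_kr_kh_k+h_{\min}+\bar h\Big)+78\lambda^3\kappa\eta B+\lambda\eta B+\frac1\eta.$$
By (2), $\sum_kr_kh_k\le17\kappa\lambda^2G\eta B=O(\lambda^9\eta B)$. By definition, $h_{\min}=O(\lambda^8\eta B+1/\eta)$. The regret of the epoch is thus at most
$$O\big(\lambda^{11}\eta B+\lambda^2/\eta\big)+100\lambda^2\bar h.\tag{5}$$
An epoch without stages has regret at most $B<h_{\min}$, so it satisfies (5) with $\bar h=0$.

**Summation.** Sum (5) over the epochs of all $i\in S$. The nominal lengths sum to at most $2\sum_{i\in S}T_i$, there are at most $n\lambda$ epochs, and Lemma 5 bounds the sum of the values $\bar h$. Hence
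$$\sum_{i\in S}R_i(a)\le O\Big(\lambda^{11}\eta\sum_{i\in S}T_i+\frac{\lambda^3n}\eta\Big)+\frac{400\lambda^3(nP+K\lambda)}\eta.$$
Since $P=400\lambda^4$, this is the first bound. Applying it to each of $g$ groups gives $\mathrm{Reg}_g\le O(\lambda^{11}\eta N+g\lambda^7(K+n)/\eta)$, and the stated choice of $\eta$ gives the second. $\square$

## Appendix B: Proof for Theorem 2

In both parts, one agent is active per round, in a fixed order. The adversary makes the dishonest agents run the algorithm on simulated losses.

### B.1 Proof for part (a)

We use Theorem 5.1 of Auer et al. [1]. For $d\ge2$ arms and $B$ rounds, there is a distribution on loss tables under which every bandit algorithm has expected regret at least $\frac1{20}\min\{\sqrt{dB},B\}$ against the best arm in hindsight. If agents receive independent tables, this applies to each agent, because the rest of the system can be simulated as her internal randomization.

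First, activate each of the $n$ agents $B=\lfloor N/n\rfloor\ge g$ times. Use $d=\max\{g,2\}$, and make all further arms copies of arm 1. The agents' expected regrets against their own best arms sum to at least $\frac n{20}\sqrt{gB}$.

If $g\ge2$, declare everyone honest. If $g=1$, declare honest either the agents whose best arm is 1 or those whose best arm is 2, with ties going to arm 1. One of these two rules retains half of the expected sum. As $B\ge N/(2n)$, in both cases
$$\mathbb E\,\mathrm{Reg}_g\ge\frac{\sqrt{gnN}}{40\sqrt2}.$$

Second, activate only $g$ agents, all honest, each $\lfloor N/g\rfloor\ge K$ times, and use $d=K$. This gives $\mathbb E\,\mathrm{Reg}_g\ge\sqrt{gKN}/(20\sqrt2)$. The larger of the two bounds is at least $\sqrt{gN(K+n)}/80$. $\square$

### B.2 Proof for part (b)

Activate every agent $B$ times. Consider first the run in which all losses are independent fair bits. Choose an arm $a$ whose expected pull counts $\nu_1,\dots,\nu_n$ satisfy $\sum_i\nu_i\le N/K$.

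Now change the losses of $a$ only. Give agent $i$ an infinite sequence of independent fair bits $\xi_{i,1},\xi_{i,2},\dots$. Her current loss for $a$ is the first entry she has not yet observed. The adversary can implement this by watching $a$. Every pull still reveals a fresh fair bit, so the joint law of pulls, observations and posts is unchanged.

Let $L=\lceil2\sqrt{B/K}\rceil\le3\sqrt{B/K}$. Before the game, declare $i$ honest exactly when the walk $\sum_{j\le u}(1-2\xi_{i,j})$ reaches $L$ before $-L$. This label does not affect the interaction.

Let $X$ be this walk over the entries she has observed, stopped at $\pm L$. Given the interaction so far and her current choice of arm, she is honest with probability $\frac12+\frac X{2L}$.

A step at which she pulls $a$ contributes nothing to $R_i(a)$. At any other step, her loss is an independent fair bit, while $a$ has the unobserved loss $\xi$. If $|X|<L$, the conditional expected contribution to $\mathbf 1\{i\in\mathcal H\}R_i(a)$ is
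$$\mathbb E\Big[\mathbf 1\{i\in\mathcal H\}\Big(\frac12-\xi\Big)\Big]=\frac14\Big(\frac{X+1}{2L}-\frac{X-1}{2L}\Big)=\frac1{4L}.$$
If $|X|=L$, the contribution is zero.

The process $X^2$ minus her number of pulls of $a$ is a supermartingale. So her walk stops during the game with probability at most $\nu_i/L^2$. Summing over agents and steps,
$$\mathbb E\,\mathrm{Reg}_1\ge\frac1{4L}\sum_i\Big(B-\nu_i-\frac{B\nu_i}{L^2}\Big)\ge\frac N{4L}\Big(1-\frac1K-\frac14\Big)\ge\frac N{16L}\ge\frac{\sqrt{nKN}}{48}.\qquad\square$$
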